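# TWO-SIDED CAUSAL FACTORIZATION AND THE LEAST ORDER OF LINEAR FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least dynamic order of an output feedback that exactly decouples a disturbance is studied through two-sided causal factorization. For a discrete-time linear plant of order $N$, order $N$ is known to suffice whenever decoupling is possible. It is shown that, over any field of characteristic zero and for an absolute constant $c>0$, it is NP-hard to distinguish plants for which a static gain suffices from plants that require order at least $cN$, even of a time-varying compensator. Over the reals, the least order of a time-varying compensator is not computable. For time-invariant compensators in characteristic zero, exact minimization is NP-hard already with two controls and two measurements.

## 1. Introduction.

The algebraic theory of linear control asks two questions of a synthesis problem: whether a compensator exists, and how many states it needs. For dynamic output feedback the first question has long been settled. Hammer and Heymann [1981] related it to the factorization $h=gf$ with $g$ causal, which they characterized by an inclusion of latency kernels. Schumacher [1980] and Willems and Commault [1981] solved the problem of disturbance decoupling by measurement feedback, which includes exact model matching and amounts to a two-sided factorization $h=f_2gf_1$. If a plant of order $N$ can be decoupled, linear algebra produces a decoupling compensator of order at most $N$.

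The second question was answered for one-sided equations by Wang and Davison [1973] and Forney [1975]. Hammer and Heymann raised it for the dynamics left outside the loop when a precompensator is implemented by feedback, and bounded this remainder for injective systems. In the two-sided case Schumacher's theory turns it into a search for a conditioned invariant subspace and a controlled invariant subspace that are as close as possible. Geometric conditions for static solutions have also been studied (see Marro and Barbagli [1999]). To our knowledge, neither an efficient general method nor a proof of intractability has been given.

We show that the classical order $N$ is, up to a constant factor, the best that an efficient method can guarantee. In characteristic zero it is NP-hard to distinguish least order $0$ from least order at least $cN$, the numbers of inputs and outputs being unrestricted. The lower bound covers time-varying compensators and, over the reals, differentiable nonlinear ones. It holds whether or not internal stability is required.

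The closest results in control concern static stabilization. Löfberg [2026], Ahmadi et al. [2026] and Barkai and Shames [2026] proved that problem NP-hard, and Liu [2026] proved it complete for the existential theory of the reals. The problem treated here involves no inequalities, and the main task is to exclude compensators with as many as $cN$ states. Hardness of rank minimization is treated by Buss et al. [1999] and Guruswami et al. [2026].

The proof rests on the fact that $\rho$ compensator states act on a bounded time interval as a perturbation of rank $O(\rho)$. We therefore need a *fixed* number of equations in large matrices that remain hard to solve when errors of small relative rank are allowed. Equations with such errors have been studied by Elek and Grabowski [2017] and Bauer et al. [2024]. Ours come from the PCP theorem and expander graphs.

The problem is stated in §2, and in §3 matrix equations are converted into factorization problems. Section 4 shows how errors of small rank can be removed. The main result, Theorem 5.1, is proved in §5, together with a weaker gap over arbitrary fields and the uncomputability result over the reals. In §6 we find, for time-invariant compensators in characteristic zero, the numbers of controls and measurements at which exact minimization becomes hard. In §7 we return to the precompensator remainder. In characteristic zero, its least order is NP-hard to approximate within $1+c$ when the system may be noninjective and only the compensated input-output map is prescribed.

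## 2. Plants, compensators and two-sided factorization.

Let $K$ be a field. A transfer matrix is a Laurent series $f=\sum_\alpha f[\alpha]z^{-\alpha}$ over $K$. It is *causal* if $f[\alpha]=0$ for $\alpha<0$, *strictly causal* if also $f[0]=0$, and *bicausal* if it is causal with a causal inverse. The word *order* will always mean state space dimension.

A *plant* of order $N$ is a system

$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad y(t)=Cx(t),\qquad e(t)=Dx(t),\tag{2.1}$$

with $x(t)\in K^N$, control $u$, disturbance $w$, measurement $y$ and error $e$. A *compensator* of order $\rho$ is a system

$$\xi(t+1)=F_t\xi(t)+G_ty(t),\qquad u(t)=H_t\xi(t)+J_ty(t),\tag{2.2}$$

with $\xi(t)\in K^\rho$. It may vary with time unless the contrary is stated. A compensator of order zero is a *gain*. Both systems start at rest at $t=0$, and the compensator *decouples* the plant if $e=0$ for every $w$.

Write the plant as $e=p_{11}w+p_{12}u$, $y=p_{21}w+p_{22}u$. A time-invariant compensator $g$ decouples it if and only if $-p_{11}=p_{12}\,g(I-p_{22}g)^{-1}p_{21}$. When $p_{22}=0$, this is a two-sided causal factorization

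$$h=f_2\,g\,f_1.\tag{2.3}$$

To include time variation, put $g_0(t)=J_t$ and $g_d(t)=H_{t+d}F_{t+d-1}\cdots F_{t+1}G_t$ for $d\ge1$. Given causal $f_1,f_2,h$, we call (2.2) a *factor* if, for all times $t\ge0$ and lags $\lambda\ge0$,

$$\sum_{\alpha+d+\beta=\lambda}f_2[\alpha]\,g_d(t+\beta)\,f_1[\beta]=h[\lambda].\tag{2.4}$$

*Least order problem* 2.5. Find the least order of a compensator that decouples (2.1), or of a factor in (2.3).

In statements about computation the data are rational numbers (integers in positive characteristic), while compensators may have arbitrary entries in $K$. All reductions are deterministic.

**Remark 2.6.** Let $K=\mathbb R$. Suppose a compensator $\xi(t+1)=a_t(\xi,y)$, $u=b_t(\xi,y)$, with differentiable $a_t,b_t$ and a fixed initial state, makes $e$ independent of $w$. Differentiation at $w=0$ gives a decoupling compensator (2.2) of the same order. Lower bounds for (2.2) therefore apply to these nonlinear compensators.

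## 3. Factorization and matrix equations: general considerations.

**Definition 3.1.** A *matrix system* of width $k$ and size $s$ has at most $s$ unknown sequences $W_a(t)$ of $k\times k$ matrices and at most $s$ equations. Each equation sets to zero a sum of at most $s$ terms

$$M\,W_a(t+\epsilon)\,W_b(t+\epsilon)\,M',\qquad \epsilon\in\{0,1\}.$$

Here $M,M'$ are given $k\times k$ matrices, and the additional symbol $W_0=I$ provides linear and constant terms. An *$r$-solution* is a choice of the sequences, for all sufficiently large $t$, for which every left side has rank at most $r$.

With the size $s$ we associate the integers

$$L=s+2,\qquad R=3s^2,\qquad T=T(s)=2L(R+1)^2.$$

They do not depend on the width.

**Theorem 3.2.** *From a matrix system of width $k$ and size $s$ one can construct, in polynomial time, matrices $f_1,f_2$ that are polynomials in $z^{-1}$ of degree less than $4T$, such that the following hold for $h=z^{-1}I_k$.*

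(a) *There is a factor $g^\circ$ that is a polynomial in $z^{-1}$.*

(b) *If the system has a constant (periodic) solution, there is a time-invariant (periodic) factor of order $k$ with $F_t=0$.*

(c) *If a compensator satisfies (2.4) for all $t\ge0$ and $\lambda<4T$, then its order is $k+\rho$ with $\rho\ge0$, and the system has a $27sT\rho$-solution.*

We use delays with distinct sums, together with free gains that absorb unwanted products. A similar device is applied to characteristic polynomials by Liu [2026].

*Proof.* We first arrange that the terms of each equation refer to different times. Number these terms $\ell=2,\dots,s+1$, and give each term $\tau$ two unknowns $X_\tau,Y_\tau$ of its own. Rename $W_a$ as $X_a$, replace the term by $MX_\tau(t+\ell)Y_\tau(t+\ell)M'$, and adjoin the equations

$$X_\tau(t+\ell)=X_a(t+\epsilon),\qquad Y_\tau(t+\ell)=X_b(t+\epsilon).$$

With $X_0=Y_0=I$, and after padding with zero terms and equations, the system takes the form

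$$\sum_{\ell=0}^{L-1}M_{\nu\ell}\,X_{i(\nu,\ell)}(t+\ell)\,Y_{j(\nu,\ell)}(t+\ell)\,M'_{\nu\ell}=0,\qquad \nu=1,\dots,R.\tag{3.3}$$

By subadditivity of rank, an $r$-solution of (3.3) gives a $(2s+1)r$-solution of the original system.

Introduce one further index pair $(\nu,\ell)=(0,0)$, with $i=j=0$ and $M=M'=I$. Put

$$\alpha_{\nu\ell}=2L(R+1)\nu-\ell,\qquad \beta_{\nu\ell}=2L\nu+\ell,\qquad c_\nu=2L(R+2)\nu.$$

Reducing modulo $2L$ and then comparing digits in base $R+1$, we find

$$\alpha_{\nu\ell}+\beta_{\nu'\ell'}=c_{\nu''}\iff \nu=\nu'=\nu''\text{ and }\ell=\ell'.\tag{3.4}$$

All these sums are less than $T$, and $\alpha_{\nu\ell},\beta_{\nu\ell}\ge2$ for $\nu\ge1$. Call an integer $\mu$ *free* if $2\le\mu<T$ and $\mu$ is none of the $c_\nu$. In particular, $2$ is free.

All the following signals have values in $K^k$. The map $f_1$ has input $w$ and outputs

$$y_j=\sum_{j(\nu,\ell)=j}z^{-4\beta_{\nu\ell}}M'_{\nu\ell}\,w,\qquad y'_\mu=z^{-(4\mu-5)}w\quad(\mu\text{ free}).$$

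The map $f_2$ has inputs $u_i,u'$ and output

$$\sum_{\nu,\ell}z^{-4\alpha_{\nu\ell}}M_{\nu\ell}\,u_{i(\nu,\ell)}+z^{-6}u'.$$

(a) The connection $u_0=z^{-1}y_0$ produces $z^{-1}I$ plus a polynomial in $z^{-1}$ divisible by $z^{-9}$. The path through $y'_2$ and $u'$ has delay $9$, so a polynomial connection from $y'_2$ to $u'$ cancels the excess.

(b) The given solution extends to a solution of (3.3). Take

$$\xi(t+1)=\sum_jY_j(\lfloor t/4\rfloor)\,y_j(t),\qquad u_i(t+1)=X_i(\lfloor t/4\rfloor)\,\xi(t+1).$$

An impulse in $w$ produces responses only at lags $4\mu+1$, where $\mu$ is free or is one of the $c_\nu$. At lag $1$ the coefficient is $I$. At lag $4c_\nu+1$, $\nu\ge1$, it vanishes by (3.3) and (3.4). For free $\mu$ it is cancelled by a gain from $y'_\mu$ to $u'$, and this gain is constant or periodic along with the solution.

(c) Let $G_t^j$ be the block of $G_t$ acting on $y_j$, and let $H_t^i$ be the block of $H_t$ producing $u_i$. For $\lambda=1,2$, equation (2.4) reads

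$$H^0_{t+1}G^0_t=I,\qquad H^0_{t+2}F_{t+1}G^0_t=0.$$

Thus the order is $k+\rho$ with $\rho\ge0$. Moreover, $F_{t+1}$ maps $\operatorname{Im}G_t^0$, of codimension $\rho$, into $\ker H^0_{t+2}$, of dimension $\rho$. Hence $\operatorname{rank}F_{t+1}\le2\rho$.

Define $X_i(t)=H^i_{4t+1}G^0_{4t}$ and $Y_j(t)=H^0_{4t+1}G^j_{4t}$. Then $X_0=Y_0=I$. Since $I-G^0_{4t}H^0_{4t+1}$ is a projection of rank $\rho$,

$$\operatorname{rank}\big(H^i_{4t+1}G^j_{4t}-X_i(t)Y_j(t)\big)\le\rho.\tag{3.5}$$

Now consider (2.4) at time $4t$ and lag $4c_\nu+1<4T$, with $\nu\ge1$. For fixed $\beta$, the terms with $d\ge2$ have the common right factor $F_{4t+\beta+1}G_{4t+\beta}f_1[\beta]$. The sum of all terms with $d\ge2$ therefore has rank at most $8T\rho$.

Modulo $4$, the delays in $f_2$ are $0$ or $2$, and those in $f_1$ are $0$ or $3$. A term with $d=0$ would thus have to pass from some $y'_\mu$ to $u'$, which is impossible because $c_\nu$ is not free. A term with $d=1$ must pass from some $y_j$ to some $u_i$. By (3.4) and (3.5), the sum of these terms differs by rank at most $L\rho$ from the left side of equation $\nu$ in (3.3), taken at time $t+2L\nu$.

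We have a $9T\rho$-solution of (3.3), and (c) follows because $2s+1\le3s$. □

We obtain a feedback problem by placing the $k$ states of the factor inside the plant.

**Corollary 3.6.** *From a matrix system of width $k$ and size $s$ one can construct, in polynomial time, a plant of order $N=(8T+1)k$ with the following properties. Its entries are, up to sign, $0$, $1$ or entries of the given matrices.*

(a) *The plant can be decoupled by a time-invariant compensator.*

(b) *A constant (periodic) solution gives a constant (periodic) decoupling gain. In the constant case the closed-loop matrix is nilpotent.*

(c) *A decoupling compensator of order $\rho$ gives a $27sT\rho$-solution.*

*Proof.* Adjoin a control $u_*$ and a measurement $y_*$ with values in $K^k$, and take

$$y=z^{-1}f_1w,\qquad y_*=z^{-1}u_*,\qquad e=z^{-3}w-z^{-1}f_2u.$$

This plant is realized by three shift registers of width $k$. The first, of length $4T$, stores $w$. The second, of length $1$, stores $u_*$. The third, of length $4T$, accumulates $f_2u$.

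Part (a) follows from Theorem 3.2(a). In (b), let the second register hold the state of the factor, with the time origin shifted by one step. Signals then pass only from an earlier register to a later one, which gives nilpotency. Conversely, after the same shift, a decoupling compensator of order $\rho$ together with the second register is a factor of order $k+\rho$. This gives (c). □

## 4. Nearly invariant subspaces and nearly commuting matrices.

For subspaces of equal dimension put

$$d(V,V')=\dim V-\dim(V\cap V').$$

This is a metric. We write $[W,U]=WU-UW$.

The first lemma holds over every field. Its proof passes to leading coefficients, as in Hammer and Heymann [1981, §4] and, in a setting closer to ours, Dvir and Shpilka [2011].

Let $k=2^\kappa$, $\kappa\ge1$, and index the coordinates of $K^k$ by $\{0,1\}^\kappa$. Let $E_j$ project onto the coordinates whose $j$th bit is $1$, and let $Q_j$ be the permutation matrix that flips the $j$th bit.

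**Lemma 4.1.** *If all $[W,E_j]$ and $[W,Q_j]$ have rank at most $r$, then $\operatorname{rank}(W-xI)\le7\kappa^2r$ for some $x\in K$.*

*Proof.* Let $E_j$ act on both summands of $K^k\oplus K^k$. For a subspace $V$ put

$$V^{(j)}=(V\cap\ker E_j)\oplus E_jV.$$

This operation preserves dimensions and inclusions, so it does not increase $d$. Its result is $E_j$-invariant, and it preserves invariance under the other projections.

Let $V_0$ be the graph of $W$. If $[W,E_j]v=0$, then $(v,Wv)\in V_0^{(j)}$, so $d(V_0,V_0^{(j)})\le r$. With $V_j=V_{j-1}^{(j)}$ we get

$$d(V_0,V_j)\le d(V_0,V_0^{(j)})+d(V_0^{(j)},V_{j-1}^{(j)})\le r+d(V_0,V_{j-1}).$$

Hence $d(V_0,V_\kappa)\le\kappa r$. Being invariant under every $E_j$, the space $V_\kappa$ is a direct sum of subspaces of the planes spanned by $(e_i,0)$ and $(0,e_i)$.

Let $\mathcal I$ be the set of $i$ with $(0,e_i)\in V_\kappa$. The span of these vectors meets $V_0$ trivially, so $|\mathcal I|\le\kappa r$. For $i\notin\mathcal I$, the $i$th summand lies in a line $K(e_i,\delta_ie_i)$. Put $\delta_i=0$ for $i\in\mathcal I$, and let $\Delta=\operatorname{diag}(\delta_i)$. Whenever $(v,Wv)\in V_\kappa$, the vector $(W-\Delta)v$ is supported on $\mathcal I$. It follows that $\operatorname{rank}(W-\Delta)\le2\kappa r$.

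Consequently the diagonal matrix $Q_j\Delta Q_j-\Delta$ has rank at most $5\kappa r$. Flipping any fixed set of bits therefore changes $\delta_i$ for at most $5\kappa^2r$ indices $i$. Averaging over the sets of bits, we find an entry $x$ of $\Delta$ that differs from at most $5\kappa^2r$ of the diagonal entries. This $x$ has the required property. □

Lemma 4.1 uses $2\log_2k$ commutators, whereas the main theorem permits only a fixed number. We use the following consequence of Selberg's theorem (see Lubotzky [1994, §4.4]). Let

$$\Gamma=SL_2(\mathbb F_p),\qquad a_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad a_2=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

There is a constant $C_0$, independent of the prime $p$, such that every $\phi:\Gamma\to\mathbb C$ with mean $\bar\phi$ satisfies

$$\sum_\gamma|\phi(\gamma)-\bar\phi|^2\le C_0\sum_{j=1}^2\sum_\gamma|\phi(a_j\gamma)-\phi(\gamma)|^2.\tag{4.2}$$

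Given $n$, choose a prime $p$ between $10n$ and $20n$. Put $b=|\Gamma|=p(p^2-1)$ and $k=nb$, and index coordinates by pairs $(i,\gamma)$ with $1\le i\le n$ and $\gamma\in\Gamma$. The coordinates with a given $i$ form the $i$th *block*. For $S\subset\{1,\dots,n\}$, let $P_S$ be the coordinate projection onto the blocks in $S$.

Matrix norms below are Frobenius norms. We write $\mathcal EZ$ for the orthogonal projection of $Z$ onto the span of the matrices $P_{\{i\}}$. The symbols $C_1,C_2,\dots$ denote absolute constants.

**Lemma 4.3.** *In time polynomial in $n$ one can construct signed permutation matrices $U_1,U_2,U_3$, preserving each block, such that every complex $k\times k$ matrix $Z$ satisfies*

$$\|Z-\mathcal EZ\|^2\le C_1\sum_{j=1}^3\|U_jZU_j^{-1}-Z\|^2.$$

*Proof.* Call a triple $(i,i',\eta)$, $\eta\in\Gamma$, trivial if $i=i'$ and $\eta=1$. We first find signs $\sigma(i,\gamma)$ such that, for each nontrivial triple,

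$$\sigma(i,\gamma)\ne\sigma(i',\gamma\eta)\quad\text{for at least }b/12\text{ elements }\gamma.\tag{4.4}$$

Among the pairs $\{(i,\gamma),(i',\gamma\eta)\}$ select $b/3$ disjoint ones. When $i=i'$, this is done along the cycles of $\gamma\mapsto\gamma\eta$, which have length at least two. For independent uniform signs, Hoeffding's inequality bounds by $e^{-b/24}$ the probability that fewer than $b/12$ selected pairs disagree. The sum of these probabilities is at most $n^2be^{-b/24}<1$. Now fix the signs one at a time, keeping the sum of the conditional probabilities below $1$. Each is a binomial tail and is exactly computable in polynomial time. The resulting signs satisfy (4.4).

Let $U_j$ send $(i,\gamma)$ to $(i,a_j\gamma)$ for $j=1,2$, and let $U_3$ be the diagonal matrix of signs. The entries of $Z$ are partitioned into the functions

$$\phi(\gamma)=Z_{(i,\gamma),(i',\gamma\eta)},$$

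one for each triple. Conjugation by $U_1$ or $U_2$ translates $\phi$, and conjugation by $U_3$ multiplies it by $\sigma(i,\gamma)\sigma(i',\gamma\eta)$.

Let $\delta$ be the contribution of a triple to the sum on the right side of the lemma. By (4.2), $\|\phi-\bar\phi\|^2\le C_0\delta$, which is the required estimate for a trivial triple. For a nontrivial triple, the sum of $|\phi|^2$ over the elements in (4.4) is at most $\delta/4$. Hence $(b/12)|\bar\phi|^2\le2C_0\delta+\delta/2$, and so $\|\phi\|^2\le(25C_0+6)\delta$. Summation over the triples completes the proof. □

Applying such an inequality to orthogonal projections is the method of Lubotzky and Zelmanov [2008]. It gives closeness in norm, and we need closeness in rank. To pass from one to the other we rescale the blocks, using the determinantal function of Barthe [1998].

**Proposition 4.5.** *Let $V\subset\mathbb C^k$ be a subspace with $d(V,U_jV)\le r$ for $j=1,2,3$. Then, for some $S$, the space $V\cap\operatorname{Im}P_S$ has codimension at most $C_2r$ both in $V$ and in $\operatorname{Im}P_S$.*

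*Proof.* We may assume $V\ne0$. For $\theta\in\mathbb R^n$, let $D_\theta$ multiply the $i$th block by $e^{\theta_i/2}$. Let $\Pi$ be the orthogonal projection onto $D_\theta V$, and put $\mu_i(\theta)=\operatorname{tr}(P_{\{i\}}\Pi)$.

Since $D_\theta$ commutes with $U_j$, the spaces $D_\theta V$ and $U_jD_\theta V$ share a subspace of codimension at most $r$. Thus $\|U_j\Pi U_j^{-1}-\Pi\|^2\le2r$. With $r'=6C_1r$, Lemma 4.3 gives

$$\sum_i\mu_i(1-\mu_i/b)=\|\Pi\|^2-\|\mathcal E\Pi\|^2\le r'.\tag{4.6}$$

Let the columns of $M$ be a basis of $V$. Call a set $\mathcal B$ of $\dim V$ rows a *base* if $\det M_{\mathcal B}\ne0$, and let $m_i(\mathcal B)$ be the number of its rows in block $i$. By the Cauchy–Binet formula,

$$\psi(\theta):=\log\det(M^*D_\theta^2M)=\log\sum_{\mathcal B}|\det M_{\mathcal B}|^2e^{\theta\cdot m(\mathcal B)}.$$

Differentiating the determinant gives $\nabla\psi=\mu$. If $x$ lies in the convex hull of the vectors $m(\mathcal B)$, then $\psi(\theta)-\theta\cdot x$ is bounded below, and so it has points of arbitrarily small gradient. Thus $x$ is a limit of vectors $\mu(\theta)$. From (4.6) we conclude that

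$$\sum_i\min(x_i,b-x_i)\le2r'\tag{4.7}$$

throughout this convex hull.

Fix a base with vector $m$, and let $S=\{i:m_i>b/2\}$. By (4.7), $\|m-b1_S\|_1\le2r'$. In particular, $\big|\dim V-b|S|\big|\le2r'$. If $m'$ belongs to any other base and $x=(m+m')/2$, then $|m_i-m_i'|\le2\min(x_i,b-x_i)$. Hence $\|m-m'\|_1\le4r'$.

Every base therefore has at most $6r'$ rows outside the blocks in $S$. Since every independent set of rows extends to a base, $\operatorname{rank}\big((I-P_S)M\big)\le6r'$. So $V\cap\operatorname{Im}P_S$ has codimension at most $6r'$ in $V$ and at most $8r'$ in $\operatorname{Im}P_S$. □

**Corollary 4.8.** *Let $K$ have characteristic zero and let $W\in K^{k\times k}$. If $W^2-W$ and the three matrices $[W,U_j]$ have rank at most $r$, then $\operatorname{rank}(W-P_S)\le C_3r$ for some $S$.*

*Proof.* The field generated by the entries of $W$ embeds in $\mathbb C$, so we may take $K=\mathbb C$. The spaces $V=\operatorname{Im}W$ and $V'=\operatorname{Im}(I-W)$ satisfy the hypothesis of Proposition 4.5, because $U_jV\subset V+\operatorname{Im}[W,U_j]$, and likewise for $V'$. Let $S,S'$ be the resulting sets, and let $S''$ be the complement of their union.

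Both $(W-I)V$ and $WV'$ have dimension at most $r$. Hence $(W-I)P_S$ and $WP_{S'}$ have rank at most $(C_2+1)r$. Since $V+V'=\mathbb C^k$, we also have $\operatorname{rank}P_{S''}\le2C_2r$. The assertion follows from

$$W-P_S=(W-I)P_S+WP_{S'\setminus S}+WP_{S''}.\qquad\square$$

## 5. The least order of feedback.

We use the PCP theorem of Arora et al. [1998] in the form given by Feige [1998, §2.1]. Consider Boolean formulas in conjunctive normal form in which each clause contains three distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every field $K$ of characteristic zero, both of the following tasks are NP-hard.*

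(a) *Given a plant of order $N$ with entries $0,\pm1$, distinguish between these cases:*

- (i) *a constant gain decouples the plant and makes the closed-loop matrix nilpotent;*
- (ii) *the plant can be decoupled, but every decoupling compensator, time-varying or not, has order at least $cN$.*

(b) *Given $f_1,f_2$ polynomial in $z^{-1}$, and $h=z^{-1}I_k$, distinguish between these cases:*

- (i) *there is a time-invariant factor of order $k$;*
- (ii) *factors exist, but all have order at least $(1+c)k$.*

*Proof.* Take a formula as above with $n$ clauses. Its $3n/5$ variables can also be indexed within $\{1,\dots,n\}$. Let $b$, $k=nb$ and $U_1,U_2,U_3$ be as in Lemma 4.3.

For $j=1,2,3$ and $o=1,\dots,5$, define an $n\times n$ matrix $M_{jo}$ as follows. Its $(q,i)$ entry is $1$ if the $j$th literal of clause $q$ is the $o$th occurrence of variable $i$, and is $0$ otherwise. Each row and each column contains at most one $1$. Let $\Delta_j$ be diagonal, with $q$th entry $1$ if the $j$th literal of clause $q$ is unnegated and $0$ otherwise. Replace all these matrices by their Kronecker products with $I_b$, and consider the equations

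$$\begin{gathered}
W^2=W,\qquad [W,U_j]=0,\\
\Lambda_j=\Delta_j+\sum_{o=1}^5(I-2\Delta_j)M_{jo}WM_{jo}^{\mathsf T}\qquad(j=1,2,3),\\
\Lambda=\Lambda_1\Lambda_2,\qquad \Lambda\Lambda_3=0.
\end{gathered}\tag{5.2}$$

This is a matrix system of width $k$ and size $9$, with entries $0,\pm1$ and no time shifts.

Regard $S$ as the set of true variables, and let $\Lambda_j^S$ be the value that (5.2) assigns to $\Lambda_j$ when $W=P_S$. It is the projection onto the blocks of those clauses whose $j$th literal is false. Hence $\Lambda_1^S\Lambda_2^S\Lambda_3^S$ has rank $b$ times the number of violated clauses. In particular, a satisfying assignment gives a constant solution of (5.2).

Suppose instead that every assignment violates at least $\varepsilon_0n$ clauses. Consider an $r$-solution at one large time. Corollary 4.8 gives $S$ with $\operatorname{rank}(W-P_S)\le C_3r$, so that

$$\operatorname{rank}(\Lambda_j-\Lambda_j^S)\le(1+5C_3)r.$$

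The last two equations give $\operatorname{rank}(\Lambda_1\Lambda_2\Lambda_3)\le2r$. Therefore

$$\varepsilon_0k\le\operatorname{rank}(\Lambda_1^S\Lambda_2^S\Lambda_3^S)\le(5+15C_3)r.$$

Now apply Theorem 3.2 and Corollary 3.6, in which $T=T(9)$ is an absolute constant. A satisfiable formula leads to case (i) in both tasks. For a formula of the other kind, a factor of order $k+\rho$, or a decoupling compensator of order $\rho$, requires

$$\rho\ge\frac{\varepsilon_0k}{243\,T\,(5+15C_3)}.$$

Since $N=(8T+1)k$, the right side is $cN$ for an absolute constant $c>0$, and $cN\ge ck$. This gives case (ii). □

**Remark 5.3.** Consider any polynomial-time design procedure that decouples every plant which can be decoupled. Unless P = NP, it uses at least $cN$ states on infinitely many plants that need none. The same holds for deadbeat designs, since the compensator $g^\circ$ is deadbeat and the lower bound makes no use of stability. For time-invariant compensators, replacing $A$ by $A-I$ transfers Theorem 5.1(a) to continuous time, with all closed-loop poles at $-1$ in case (i).

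We turn to arbitrary fields. A matrix system of width one is a system of quadratic difference equations over $K$.

**Theorem 5.4.** *Let $K$ be any field, let $\Sigma$ be a system of width one and size $s\ge2$, and let $\rho\ge1$. In a number of steps polynomial in $s$ and $\rho$, one can construct a plant of order $N\le\rho(s+\log_2\rho)^{C_4}$ that can be decoupled and has the following properties.*

(a) *A constant (periodic) solution of $\Sigma$ gives a constant (periodic) decoupling gain.*

(b) *A decoupling compensator of order at most $\rho$ gives sequences that satisfy $\Sigma$ exactly for all large $t$.*

*Proof.* Replace each coefficient of $\Sigma$ by the corresponding multiple of $I_k$, $k=2^\kappa$. Adjoin $[W_a,E_j]=[W_a,Q_j]=0$ for all $a,j$. The new system has size $s'=(2\kappa+1)s$. Put $r=27s'T(s')\rho$, and choose the least $\kappa\ge1$ for which

$$2^\kappa>(1+14s\kappa^2)r.$$

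The right side is $\rho$ times a polynomial in $s$ and $\kappa$. Hence $\kappa=O(\log(s\rho))$, and the plant of Corollary 3.6 has the stated order. Scalar matrices give (a).

In (b) we have an $r$-solution. By Lemma 4.1, each $W_a(t)$ is within rank $7\kappa^2r$ of a scalar matrix $x_a(t)I$. After substituting these scalars, every left side is a scalar matrix of rank at most $(1+14s\kappa^2)r<k$. It is therefore zero. □

**Corollary 5.5.** *Let $K$ be any field and let $0<\varepsilon<1$. Solvability in $K$ of quadratic equations with integer coefficients reduces in polynomial time to distinguishing plants decoupled by a constant gain from plants that require order greater than $N^{1-\varepsilon}$.*

*Proof.* Apply Theorem 5.4 to a system without time shifts. Take $\rho=s^a$, with the constant $a$ so large that $N^{1-\varepsilon}\le\rho$. □

This task is thus NP-hard over every field, and is hard for the existential theory of the reals when $K=\mathbb R$. Time shifts give a stronger conclusion.

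**Theorem 5.6.** *Let $K=\mathbb R$ and fix $\rho\ge1$. No algorithm distinguishes integer plants decoupled by a periodic gain from integer plants that can be decoupled, but only by compensators of order greater than $\rho$. In particular, the least order of a time-varying decoupling compensator is not computable.*

*Proof.* It is undecidable whether an integer polynomial $P(n_1,\dots,n_d)$ has a zero in the nonnegative integers (Matiyasevich [1993]). Consider the following equations in real sequences, where omitted arguments are $t$:

$$\begin{gathered}
\chi^2=\chi,\qquad b_i^2=b_i,\qquad n_i(t+1)=(1-\chi)(n_i+b_i),\\
(1-\chi)\big(\tau(t+1)^2-\tau^2+1\big)=0,\qquad \chi\,P(n_1,\dots,n_d)=0.
\end{gathered}$$

Auxiliary unknowns for $\tau(t+1)$ and for products turn them into a system of width one.

Let $n^*$ be a nonnegative integer zero of $P$, and choose an integer $q\ge\max n_i^*$. For $0\le t\le q$, set $n_i(t)=\min(t,n_i^*)$ and $\tau(t)=\sqrt{q-t}$. Let $b_i(t)=1$ exactly when $t<n_i^*$, and let $\chi(t)=1$ exactly when $t=q$. This extends to a solution of period $q+1$.

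Conversely, suppose the equations hold for all large $t$. Since $\tau^2$ cannot decrease by one forever, $\chi=1$ infinitely often. After one such time the $n_i$ are nonnegative integers, and at the next such time they form a zero of $P$. Theorem 5.4 completes the proof. □

## 6. Compensators with few inputs and outputs.

In the remaining two sections $K$ has characteristic zero and all compensators are time-invariant. The plants of §5 have many controls and measurements. We now determine how many are needed to make exact minimization hard. The first result is elementary and belongs to the one-sided theory.

**Proposition 6.1.** *For plants with one control, or with one measurement, the least decoupling order is computable in polynomial time.*

*Proof.* With one control, the compensators of order $\rho$ are the fractions $g=a/q$, where $q$ is monic of degree $\rho$ and $a$ is a polynomial row of degree at most $\rho$. Decoupling means

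$$(q-ap_{22})\,p_{11}+p_{12}\,a\,p_{21}=0.$$

These are linear equations in the coefficients of $a$ and $q$. By the bound of Schumacher [1980], it suffices to try $\rho=0,\dots,N$. Transposition gives the other case. □

**Lemma 6.2.** *Let $\phi_0,\phi_1,\phi_2$ be causal rational functions with a common denominator of degree less than $\nu$. If $\phi_0+z^{-\nu}\phi_1+z^{-2\nu}\phi_2=0$, then all three vanish.*

*Proof.* Multiply by $z^{2\nu}$ and by the denominator. The three resulting polynomials involve disjoint sets of powers of $z$. □

The *subset sum problem* asks, for positive integers $a_1,\dots,a_n,\sigma$, whether $\sum_{i\in S}a_i=\sigma$ for some $S$. It is NP-complete (Karp [1972]).

**Theorem 6.3.** *It is NP-hard to compute the least order of a $2\times2$ factor in (2.3). The same holds for the least decoupling order of a stable plant with two controls, two measurements and scalar $w$ and $e$.*

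*Proof.* Given an instance of subset sum, put $\lambda_i=1/(i+1)$, $\nu=2n+3$, and

$$\varphi=\sum_i\frac{a_i}{z-\lambda_i}+\frac{\sigma-\sum_ia_i}{z},\qquad f_2=(1,\ z^{-\nu-2}),\qquad f_1=\binom{z^{-\nu}}{1},\qquad h=z^{-\nu}\varphi.$$

Equation (2.3) becomes

$$g_{12}+z^{-\nu}(g_{11}+z^{-2}g_{22}-\varphi)+z^{-2\nu}z^{-2}g_{21}=0.$$

Suppose $g$ has order at most $n$. Lemma 6.2 shows that $g$ is diagonal and that $g_{11}+z^{-2}g_{22}=\varphi$. The degrees of $g_{11}$ and $g_{22}$ add up to at most $n$, while each $\lambda_i$ is a pole of one of them. Hence each $\lambda_i$ is a simple pole of exactly one, and there are no other poles. Since $g_{11}=\sigma z^{-1}+O(z^{-2})$, there is a set $S$ with

$$g_{11}=\sum_{i\in S}\frac{a_i}{z-\lambda_i},\qquad \sum_{i\in S}a_i=\sigma.$$

Conversely, given such a set, define $g_{11}$ by this formula. Then $g_{22}=z^2(\varphi-g_{11})$ is causal of degree $n-|S|$, and we obtain a stable factor of order $n$.

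For the second assertion take $y=z^{-1}f_1w$ and $e=z^{-2}hw-z^{-1}f_2u$. □

## 7. Precompensator remainders.

Let $f$ be strictly causal and let $l$ be a bicausal precompensator. Call a bicausal $v$ a *remainder* if $f(I+gf)^{-1}v=fl$ for some causal $g$, or equivalently if

$$f(v-l)=f\,g\,f\,l.\tag{7.1}$$

For injective $f$ this is the representation $l=(I+gf)^{-1}v$ of Hammer and Heymann [1981, §7]. They proved that the order of $v$ need not then exceed the sum of the latency indices of $f$. For noninjective $f$, condition (7.1) is weaker than their representation, since it prescribes only the compensated input-output map.

**Theorem 7.2.** *Let $K$ have characteristic zero.*

(a) *Given realizations of $f$ and $l$ and an integer $k\ge1$, it is NP-hard to distinguish the case in which a remainder of order $k$ exists from the case in which every remainder has order at least $(1+c)k$.*

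(b) *Computing the least order of a remainder is NP-hard even for the systems $f=z^{-2}(1,\ z^{-\nu})$, which have two inputs and one output.*

*Proof.* (a) Take the matrices $f_1,f_2$ from the proof of Theorem 5.1, and the factor $g^\circ$ of Theorem 3.2(a). The block $f_{10}$ of $f_1$ that produces $y_0$ is bicausal. Let $f_1'$ consist of the other rows, and put $q=(-f_1'f_{10}^{-1},\ I)$. Then $qf_1=0$, and every causal $Q$ with $Qf_1=0$ equals $Q'q$, where $Q'$ consists of the columns of $Q$ outside the $y_0$ block. Likewise the $u_0$ block of $f_2$ is bicausal, so $f_2$ has a causal right inverse $f_2^+$. Set

$$f=\begin{pmatrix}z^{-1}q&0\\0&z^{-4T}f_2\end{pmatrix},\qquad l=\begin{pmatrix}I&0\\g^\circ&I\end{pmatrix}.$$

Realizations of these matrices are computable in polynomial time.

If the formula is satisfiable, let $g^*$ be the factor of order $k$ constructed in Theorem 3.2(b). Both $f_2g^*$ and $f_2g^\circ$ are strictly causal, because the direct terms of these factors act only on $u'$. Thus $Q=zf_2(g^*-g^\circ)$ is causal, and $Qf_1=0$. Substitution shows that (7.1) holds with

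$$v=\begin{pmatrix}I&0\\g^*&I\end{pmatrix},\qquad g=\begin{pmatrix}0&0\\f_2^+Q'&0\end{pmatrix}.$$

This remainder has order $k$.

Conversely, let $v$ be any remainder of finite order. Multiply (7.1) on the right by $\binom{f_1}{0}$ and take the lower block. This gives

$$f_2v_{21}f_1-z^{-1}I=z^{-4T-1}f_2g_{22}.$$

Hence $v_{21}$ satisfies (2.4) for $\lambda<4T$, which is all that Theorem 3.2(c) requires. If every assignment violates at least $\varepsilon_0n$ clauses, the proof of Theorem 5.1 shows that $v_{21}$, and therefore $v$, has order at least $(1+c)k$.

(b) Given an instance of subset sum, put

$$\nu=2n+1,\qquad \pi=\prod_i(1-a_iz^{-1}),\qquad l=(1+\sigma z^{-1})\operatorname{diag}(1,\pi).$$

Condition (7.1) becomes

$$(v_{11}+z^{-\nu}v_{21},\ v_{12}+z^{-\nu}v_{22})=\theta\,(1,\ z^{-\nu}\pi),$$

where $\theta=(1+fg)(1+\sigma z^{-1})$ ranges over all series $1+\sigma z^{-1}+O(z^{-2})$.

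Suppose $v$ has order at most $n$. Eliminating $\theta$ and applying Lemma 6.2, we obtain $v=\operatorname{diag}(\theta,\pi\theta)$. Write $\theta=p_1/q_1$ and $\pi\theta=p_2/q_2$ as reduced fractions of monic polynomials. Then $\deg p_j=\deg q_j$ and $\deg q_1+\deg q_2\le n$. Since $\pi=p_2q_1/(q_2p_1)$ has degree $n$, no cancellation occurs, and

$$p_2q_1=\prod_i(z-a_i),\qquad q_2p_1=z^n.$$

Thus $\theta=\prod_{i\in S}(1-a_iz^{-1})^{-1}$ for some $S$. The coefficient of $z^{-1}$ gives $\sum_{i\in S}a_i=\sigma$. Conversely, such a set $S$ gives a remainder of order $n$ by the same formulas. □

**Remark 7.3.** These are worst-case results for exact design. The constant $c$ supplied by the proof is very small, and its best value is not determined here. Nor do we obtain a gap linear in $N$ in positive characteristic, or with bounded numbers of controls and measurements.
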